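# A short proof of optimal feature selection by constrained regression

Claude

*Autonomous unpublished manuscript*

**Abstract** Shen, Pan, Zhu and Zhou (2013) showed that a degree of separation of order $\sigma^2\log p/n$ is necessary for selection consistency, and that at this order $L_0$-constrained least squares reproduces the oracle estimator and is asymptotically minimax. We derive their finite-sample error bound from one triangle inequality and one tail bound for central chi-square variables. The same two steps give the oracle risk and cover the constrained truncated $L_1$-method. No condition on the design is added, and the sufficient separation constants drop from 36 and 40 to 16. Short proofs of necessity and of the minimax lower bound make the account self-contained.

**Keywords** Best subset selection · Degree of separation · Oracle estimator · Truncated $L_1$-constraint · Minimax risk

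## 1 Introduction

Best subset selection fails when a wrong set of features fits the data at least as well as the right one. This paper gives an elementary way to bound the probability and the cost of that event.

Consider the linear model
$$
Y=\mu+\epsilon,\qquad \mu=X\beta^0,\qquad \epsilon\sim N(0,\sigma^2I_n), \tag{1}
$$
with a fixed nonzero $n\times p$ design $X$ whose columns are $x^{(1)},\dots,x^{(p)}$. Let $A_0$ be the support of $\beta^0$ and $p_0=|A_0|$. For $A\subseteq\{1,\dots,p\}$, let $X_A$ be the corresponding submatrix, $V_A$ its column space, and $P_A$ the orthogonal projection onto $V_A$. The *degree of separation* is
$$
C_{\min}=C_{\min}(\beta^0,X)=\min_{A\ne A_0,\ |A|\le p_0}\frac{\|(I-P_A)\mu\|^2}{n\,|A_0\setminus A|}, \tag{2}
$$
with $C_{\min}=\infty$ if $p_0=0$. The *oracle estimator* $\hat\beta^{ol}$ is the least squares estimator on $A_0$. It is unique when $C_{\min}>0$, since a redundant column in $X_{A_0}$ would make (2) vanish. For an integer $u\ge1$ and $l>0$, the *$L_0$-band* is
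$$
B_0(u,l)=\{\beta:\ \|\beta\|_0\le u,\ C_{\min}(\beta,X)\ge l\},
$$
where $\|\beta\|_0$ counts the nonzero entries.

Building on Shen et al. (2012), Shen et al. (2013) identified $\sigma^2\log p/n$ as the critical order of $C_{\min}$. Their main result, Theorem 2, shows that the constrained $L_0$-method attains this order. Its proof splits a difference of residual sums of squares into a Gaussian term and an indefinite quadratic form. The latter is controlled by a cumulant series and a trace inequality for all powers of $P_A-P_{A_0}$. The shortest earlier route to such a bound that we know is that of Rahnama Rad (2011), for two supports of equal size. It computes the moment generating function of the noncentral indefinite form $Y^T(P_A-P_{A_0})Y$, bounds a resolvent, and uses the pairing of the eigenvalues of a difference of projections. More recently, Guo et al. (2020) treated sub-Gaussian noise and approximate minimizers, with unspecified constants. Roy et al. (2023) refined the separation condition through two entropy integrals, and Zhang et al. (2026) studied a penalized criterion under related conditions.

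Our proof compares lengths and never expands a residual sum of squares into signal and noise terms. If $A$ fits at least as well as $A_0$, the triangle inequality gives
$$
\|(I-P_A)\mu\|\le 2\,\|(P_{A\cup A_0}-P_{A\cap A_0})\epsilon\|. \tag{3}
$$
The right side is pure noise, in a space of dimension at most $|A\triangle A_0|$. Indefinite forms, noncentral distributions and the spectrum of $P_A-P_{A_0}$ therefore play no role. One maximum of such noise norms controls the selection error, the risk, and the effect of truncation.

The ingredients have precedents. With $P_{A\cup A_0}$ alone on the right, (3) follows from the usual basic inequality for sparse least squares (Raskutti et al. 2011; Rigollet and Hütter 2023), but that version loses a factor $p_0$ in the separation condition. Cancelling the shared features and grouping supports by overlap appear in Wainwright (2009). Weighted union bounds over models are standard (Barron et al. 1999). Our contribution is to combine these ideas so that the distributional calculations become unnecessary.

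Section 2 states the necessary condition, and Section 3 treats the two constrained methods. Theorems 1–3 contain the theorems with the same numbers in Shen et al. (2013); their results on regularization are not considered. All proofs are in the appendix, where the main error bound takes only Lemma 1 and the short argument after it.

## 2 Necessary conditions

Let $m$ be the infimum of $C_{\min}(\beta,X)$ over vectors with at most $u$ nonzero entries, each of modulus at least one. Put $r(u,X)=\max_j\|x^{(j)}\|^2/(nm)$. Taking $\beta$ to be a coordinate vector and $A=\emptyset$ in (2) shows that $1\le r(u,X)\le\infty$.

**Theorem 1** (Necessity of separation) *Every selection rule $\hat A$ satisfies*
$$
\sup_{\beta^0\in B_0(u,l)}\Pr(\hat A\ne A_0)\ \ge\ 1-p^{-1/2}\exp\Big(\frac{nl\,r(u,X)}{2\sigma^2}\Big). \tag{4}
$$
*If the left side tends to zero as $n,p\to\infty$, then eventually $l>\frac{\sigma^2\log p}{4r(u,X)\,n}$. If also $r(u,X)\le1/(4d_1)$ for a constant $d_1>0$, then $d_1\le 1/4$ and eventually $l>d_1\sigma^2\log p/n$.*

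For designs with bounded $r(u,X)$, the order $\sigma^2\log p/n$ in the next section thus cannot be lowered.

## 3 Constrained methods

### 3.1 The $L_0$-constraint

Let $\hat\beta^{L_0}$, with support $\hat A^{L_0}$, be any global minimizer of
$$
\|Y-X\beta\|^2\quad\text{subject to}\quad\|\beta\|_0\le K. \tag{5}
$$

**Theorem 2** (Error bound and risk under the $L_0$-constraint) *Assume (1) and let $K=p_0$. For every $(p_0,p,n)$,*
$$
\Pr(\hat\beta^{L_0}\ne\hat\beta^{ol})\le 2p^2\exp\Big(-\frac{nC_{\min}}{16\sigma^2}\Big)
\le\frac{e+1}{e-1}\exp\Big(-\frac{n}{18\sigma^2}\Big(C_{\min}-36\sigma^2\frac{\log p}{n}\Big)\Big). \tag{6}
$$
*Fix $d_1>16$ and put $l=d_1\sigma^2\log p/n$. The following hold as $p\to\infty$, with $n$, $u$ and $X$ varying arbitrarily.*

(A) *Reconstruction of the oracle estimator and selection are uniformly consistent:*
$$
\sup_{\beta^0\in B_0(u,l)}\Pr(\hat A^{L_0}\ne A_0)\le\sup_{\beta^0\in B_0(u,l)}\Pr(\hat\beta^{L_0}\ne\hat\beta^{ol})\to0.
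$$

(B) *Uniformly over $\beta^0\in B_0(u,l)$,*
$$
n^{-1}E\|X(\hat\beta^{L_0}-\beta^0)\|^2=(1+o(1))\,\sigma^2p_0/n, \tag{7}
$$
*where $\sigma^2p_0/n$ is the risk of $\hat\beta^{ol}$. If the band contains a vector with $u$ nonzero entries, the maximal risk of $\hat\beta^{L_0}$ over it is $(1+o(1))\sigma^2u/n$, and*
$$
\sigma^2\frac un\le\inf_T\sup_{\beta^0\in B_0(u,l)}n^{-1}E\|X(T-\beta^0)\|^2\le(1+o(1))\,\sigma^2\frac un. \tag{8}
$$
*This holds whether or not the estimators $T$ are given $p_0$.*

Taking $u=p_0$ gives the pointwise statements under $C_{\min}\ge d_1\sigma^2\log p/n$. The original theorem has the last bound in (6) and requires $d_1>36$. Its display (10) omits the minus sign in the exponent, which is present in its proof. Its minimax identity (12) is understood up to a factor $1+o(1)$, and presupposes that the support size $u$ occurs in the band.

Our argument for (7) also avoids a difficulty. The original one needs an error probability of order $o(p_0/n)$, which the last bound in (6) does not supply when, for example, $p=n$, $p_0=1$ and $d_1=37$. Here the loss on the error event already carries a factor $p_0/n$.

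### 3.2 The truncated $L_1$-constraint

Let $c_{\max}$ be the largest eigenvalue of $X^TX$, and let $\hat\beta^{\tau}$ be any global minimizer of
$$
\|Y-X\beta\|^2\quad\text{subject to}\quad\sum_{j=1}^p\min(|\beta_j|/\tau,1)\le K. \tag{9}
$$

**Theorem 3** (Error bound and risk under the truncated $L_1$-constraint) *Assume (1), $K=p_0$ and $0<\tau\le\sigma\sqrt{2/(p\,c_{\max})}$. Then*
$$
\Pr(\hat\beta^{\tau}\ne\hat\beta^{ol})\le\frac{e+1}{e-1}\exp\Big(-\frac{n}{20\sigma^2}\Big(C_{\min}-40\sigma^2\frac{\log p}{n}\Big)\Big). \tag{10}
$$
*Parts (A) and (B) of Theorem 2 hold for $\hat\beta^\tau$ whenever $d_1>16$.*

The original theorem requires $d_1>40$, and its upper limit on $\tau$ is smaller by the factor $\sqrt{(n+2)/3}$.

## 4 Appendix

By rescaling, we take $\sigma=1$ throughout.

**Proof of Theorem 1** We use the standard second-moment change of measure (see Tsybakov 2009, Chap. 2). There is nothing to prove if $m=0$. Otherwise let $\beta^{(j)}$ be $\sqrt{l/m}$ times the $j$th coordinate vector. It lies in $B_0(u,l)$, and $\|X\beta^{(j)}\|^2\le nl\,r(u,X)$.

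Write $\Pr_j$ and $\Pr_0$ for the laws under $\beta^{(j)}$ and $0$. Their likelihood ratio has second moment $\exp\|X\beta^{(j)}\|^2$ under $\Pr_0$. Some $j$ has $\Pr_0(\hat A=\{j\})\le1/p$, and for this $j$ the Cauchy–Schwarz inequality gives
$$
{\Pr}_j(\hat A=\{j\})^2\le p^{-1}\exp(nl\,r(u,X)).
$$
This is (4). If $nl\,r(u,X)\le\frac14\log p$, the right side of (4) is at least $1-p^{-3/8}$, which yields the remaining claims. □

The other proofs rest on one random variable. For $A\ne A_0$, define
$$
Q_A=P_{A\cup A_0}-P_{A\cap A_0},\qquad k_A=\Big\lceil\frac{|A\triangle A_0|}{2}\Big\rceil,\qquad M=\max_{A\ne A_0}\frac{\|Q_A\epsilon\|}{\sqrt{k_A}}. \tag{11}
$$
The maximum is over subsets of all sizes. The matrix $Q_A$ is an orthogonal projection of rank at most $2k_A$. If $|A|\le p_0$, then $k_A\le|A_0\setminus A|\le p_0$.

**Lemma 1** *For $p\ge2$, $0<t<1/2$ and real $x$,*
$$
\Pr(M^2\ge x)\le\frac{p^2e^{-tx}}{1-2t}.
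$$

*Proof* Put $w=e^{-tx}/(1-2t)$. We may assume $p^2w\le1$. Since $E\exp(t\chi^2_\nu)=(1-2t)^{-\nu/2}$, Markov's inequality gives $\Pr(\|Q_A\epsilon\|^2\ge k_Ax)\le w^{k_A}$. A set $A$ is determined by $A\triangle A_0$, so the number of sets with $k_A=k$ is
$$
\binom p{2k-1}+\binom p{2k}=\binom{p+1}{2k}\le\frac32\,\frac{p^{2k}}{(2k)!}.
$$
The union bound is therefore at most $\frac32\sum_{k\ge1}(p^2w)^k/(2k)!\le\frac32(\cosh1-1)\,p^2w\le p^2w$. □

**Proof of Theorem 2: the error bound** The bound is trivial if $C_{\min}=0$ or $p_0\in\{0,p\}$, so we exclude these cases. Let $A=\hat A^{L_0}$. Then $X\hat\beta^{L_0}=P_AY$, so $A=A_0$ implies $\hat\beta^{L_0}=\hat\beta^{ol}$. Suppose $A\ne A_0$, and put
$$
U=P_{A\cup A_0}-P_A,\qquad W=P_{A\cup A_0}-P_{A_0}. \tag{12}
$$
Both project onto subspaces of the range of $Q_A$. Also $U\mu=(I-P_A)\mu$ and $W\mu=0$.

By optimality, $\|(I-P_A)Y\|^2\le\|(I-P_{A_0})Y\|^2$. Subtracting $\|(I-P_{A\cup A_0})Y\|^2$ from both sides gives $\|UY\|\le\|WY\|=\|W\epsilon\|$. Hence
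$$
\sqrt{k_A\,nC_{\min}}\le\|U\mu\|\le\|UY\|+\|U\epsilon\|\le2\|Q_A\epsilon\|\le2\sqrt{k_A}\,M. \tag{13}
$$
An error thus forces $M^2\ge nC_{\min}/4$. Lemma 1 with $t=1/4$ gives the first inequality in (6). The second holds because $2<(e+1)/(e-1)$ and $16<18$. □

Integrating the tail of $M$ gives the asymptotic statements.

**Lemma 2** *Fix $d_1>16$, and let $nl=d_1\log p$, $\beta^0\in B_0(u,l)$ and $G=\{2M+1\ge\sqrt{nl}\}$. Suppose that $\hat\beta=\hat\beta^{ol}$ outside $G$, and that $\|X(\hat\beta-\hat\beta^{ol})\|\le b(M+1)$ for a nonrandom $b$. Then, as $p\to\infty$,*
$$
\Pr(\hat\beta\ne\hat\beta^{ol})=o(1),\qquad \big(E\|X(\hat\beta-\beta^0)\|^2\big)^{1/2}=\sqrt{p_0}+b\cdot o(1),
$$
*where the $o(1)$ terms have bounds depending only on $p$ and $d_1$.*

*Proof* Choose $4<d<d_1/4$ and $2/d<t<1/2$, and put $x=d\log p$. For large $p$, the event $G$ implies $M^2\ge x\ge1$. By Lemma 1,
$$
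E[(M+1)^2\mathbf 1_G]\le4x\Pr(M^2\ge x)+4\int_x^\infty\Pr(M^2\ge s)\,ds\le\frac{4(x+1/t)}{1-2t}\,p^{2-td}\to0.
$$
Thus $\Pr(G)\to0$ and $E\|X(\hat\beta-\hat\beta^{ol})\|^2=b^2o(1)$. Since $E\|X(\hat\beta^{ol}-\beta^0)\|^2=E\|P_{A_0}\epsilon\|^2=p_0$, Minkowski's inequality finishes the proof. □

**Proof of Theorem 2: parts (A) and (B)** By (13), an error implies $G$, and on an error
$$
\|X(\hat\beta^{L_0}-\hat\beta^{ol})\|=\|WY-UY\|\le2\|W\epsilon\|\le2\sqrt{p_0}\,M.
$$
Apply Lemma 2 with $b=2\sqrt{p_0}$. As $\hat\beta^{ol}$ has support exactly $A_0$ almost surely, this proves (A), (7) and the claim on the maximal risk. Only (8) remains.

*Lower bound in (8).* Let $\beta^*\in B_0(u,l)$ have support $S$ of size $u$, so that $\dim V_S=u$. Given $R>0$, put $s=1+R/\sqrt{nl}$. Every $v\in V_S$ within distance $R$ of $sX\beta^*$ satisfies
$$
\|(I-P_A)v\|\ge s\sqrt{nl\,|S\setminus A|}-R\ge\sqrt{nl\,|S\setminus A|}\qquad(A\ne S,\ |A|\le u).
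$$
Hence $v=X\beta$ for some $\beta\in B_0(u,l)$ with support $S$. In orthonormal coordinates $\theta$ on $V_S$ centered at $sX\beta^*$, these means include the cube $[-h,h]^u$, where $h=R/\sqrt u$.

We now use the van Trees argument (Gill and Levit 1995). Give $\theta$ the density $\prod_jh^{-1}\cos^2(\pi\theta_j/(2h))$ on the cube. Let $Z_j$ be the derivative in $\theta_j$ of the log joint density of $(Y,\theta)$, so that $EZ_j^2=1+\pi^2/h^2$. For $T$ of finite maximal risk, let $\hat\theta$ be the coordinates of $P_SXT$. Integration by parts gives $E[(\hat\theta_j-\theta_j)Z_j]=1$. By Cauchy–Schwarz,
$$
E\|X(T-\beta)\|^2\ge E\|\hat\theta-\theta\|^2\ge \frac{u}{1+\pi^2/h^2}.
$$
Let $R\to\infty$. All the parameters used have support $S$, so the bound holds even if $T$ is given $p_0$.

*Upper bound in (8).* If $T$ may use $p_0$, as the estimator in the original theorem does, take $T=\hat\beta^{L_0}$. To dispense with $p_0$, we use a minimum distance rule in the spirit of Yatracos (1985).

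Let $M(\beta)$ be the maximum in (11), with the support of $\beta$ in place of $A_0$ and $Y-X\beta$ in place of $\epsilon$. Choose $\tilde\beta\in B_0(u,l)$ minimizing $M(\beta)$ to within $1$, so that $M(\tilde\beta)\le M+1$. Searching a countable dense set for each support makes this choice measurable. Let $T$ be the least squares estimator on the support $A$ of $\tilde\beta$.

If $A=A_0$, then $T=\hat\beta^{ol}$. Otherwise put $v=X\tilde\beta-\mu=\epsilon-(Y-X\tilde\beta)$. Since $Q_A$ and $k_A$ are symmetric in $A$ and $A_0$,
$$
\|Q_Av\|\le\sqrt{k_A}\,(2M+1).
$$
With $U,W$ as in (12), we have $Uv=-(I-P_A)\mu$ and $Wv=(I-P_{A_0})X\tilde\beta$. Apply (2) to $\beta^0$ if $|A|\le p_0$, and to $\tilde\beta$ otherwise. One of these two vectors then has length at least $\sqrt{k_Anl}$, so $G$ occurs. Moreover $k_A\le u$, so
$$
\|X(T-\hat\beta^{ol})\|=\|W\epsilon-U\epsilon+Uv\|\le\sqrt u\,(4M+1).
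$$
Lemma 2 with $b=4\sqrt u$ gives the upper bound. □

**Proof of Theorem 3** As before, we may assume $C_{\min}>0$ and $1\le p_0<p$. Write $\hat\beta=\hat\beta^\tau$, and put
$$
A=\{j:|\hat\beta_j|>\tau\},\qquad i=|A_0\setminus A|,\qquad z=X_{A^c}\hat\beta_{A^c}.
$$
The constraint reads $\|\hat\beta_{A^c}\|_1\le\tau(p_0-|A|)$. Hence $|A|\le p_0$ and
$$
\|z\|^2\le c_{\max}\,\tau\|\hat\beta_{A^c}\|_1\le c_{\max}\tau^2i\le2i/p\le i.
$$
Changing the coordinates in $A$ preserves feasibility, so $X\hat\beta=P_AY+(I-P_A)z$. If $A=A_0$, then $\hat\beta_{A^c}=0$ and $\hat\beta=\hat\beta^{ol}$.

Suppose $A\ne A_0$, so that $1\le k_A\le i$, and let $U,W$ be as in (12). The full set $F=\{1,\dots,p\}$ has $Q_F=P_F-P_{A_0}$ and $k_F=\lceil(p-p_0)/2\rceil\le p/2$. The oracle estimator is feasible and both fits lie in $V_F$, so $\|P_FY-X\hat\beta\|\le\|Q_FY\|=\|Q_F\epsilon\|$. Therefore
$$
\|(P_F-P_A)Y\|\le\|Q_F\epsilon\|+\|z\|.
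$$
Square this and subtract $\|(P_F-P_{A\cup A_0})Y\|^2=\|(P_F-P_{A\cup A_0})\epsilon\|^2$ to obtain
$$
\|UY\|^2\le\|W\epsilon\|^2+2\|z\|\,\|Q_F\epsilon\|+\|z\|^2\le iM^2+2\sqrt i\,M+i\le i(M+1)^2.
$$
As in (13), $\sqrt{i\,nC_{\min}}\le\|UY\|+\|U\epsilon\|$. Also $X(\hat\beta-\hat\beta^{ol})=W\epsilon-UY+(I-P_A)z$. It follows that
$$
\sqrt{nC_{\min}}\le2M+1,\qquad\|X(\hat\beta-\hat\beta^{ol})\|\le2\sqrt{p_0}\,(M+1).
$$
Lemma 2 and (8) now give (A) and (B).

Finally, let $q=\Pr(\hat\beta\ne\hat\beta^{ol})$. Since $(2M+1)^2\le5(M^2+1)$, Lemma 1 with $t=1/3$ yields $q\le3p^2\exp(1/3-nC_{\min}/15)$. As $q\le1$ and $p\ge2$,
$$
q\le q^{3/4}\le(27e)^{1/4}p^{3/2}e^{-nC_{\min}/20}\le\frac3{\sqrt2}\,p^2e^{-nC_{\min}/20}.
$$
This implies (10), because $3/\sqrt2<2.13<(e+1)/(e-1)$. □
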